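# Nearly Minimax Optimal Linear Reinforcement Learning with Lexicographic Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic linear Markov decision processes whose $m$ objectives are ranked by priority. The best known regret for objective $i$ is $\widetilde O(\Lambda^i(\lambda)\sqrt{d^2H^4K})$ (Xue et al., 2025a). Here $d$ is the feature dimension, $H$ the horizon, $K$ the number of episodes, $\lambda$ a bound on the trade-off between objectives, and $\Lambda^i(\lambda)=1+\lambda+\dots+\lambda^{i-1}$. That result imposes the trade-off condition on a whole family of surrogate Q-functions. We impose it on the optimal Q-function alone, and give a polynomial-time algorithm with regret
$$\widetilde O\big((1+\lambda)^{i-1}(\sqrt{d^2H^3K}+d^5H^6)\big)$$
for all objectives at once. We also show that an algorithm with minimax regret in the first objective must incur regret $\Omega\big((1+\lambda(1+\lambda)^{i-2})\sqrt{d^2H^3K}\big)$ in objective $i\le H/3$. For $\lambda\ge1$ and large $K$, the two bounds agree in every parameter up to logarithms. In particular, trade-offs compound along an episode: at $\lambda=1$, the factor $\Lambda^i(1)=i$ that suffices for bandits becomes exponential in $i$.

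## 1. Introduction

The linear Markov decision process (MDP) is a standard model for reinforcement learning (RL) with large state spaces. With one reward, its minimax regret is $\widetilde\Theta(\sqrt{d^2H^3K})$ for large $K$, and this rate is attainable in polynomial time (Zhou et al., 2021; He et al., 2023).

Many tasks have several rewards of unequal standing. A controller may have to put safety first, and consider speed only among the safest policies. Lexicographic multi-objective RL (MORL) expresses such priorities directly (Gábor et al., 1998; Skalse et al., 2022).

Xue et al. (2025a) gave the first regret bound for lexicographic linear MDPs and left two questions. They anticipated an improvement to $\widetilde O(\Lambda^i(\lambda)(\sqrt{d^2H^3K}+d^7H^8))$, and they asked whether their trade-off assumption is needed. We address both questions.

- We give an efficient algorithm with regret $\widetilde O((1+\lambda)^{i-1}(\sqrt{d^2H^3K}+d^5H^6))$, assuming the trade-off condition only for the optimal Q-function (Theorem 1). For any fixed number of objectives, this proves the anticipated bound, uniformly in $\lambda$ and with a smaller remainder.
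- We prove a lower bound in which the trade-off factor multiplies the full rate $\sqrt{d^2H^3K}$ (Theorem 2). It shows that the base $1+\lambda$ is necessary and that the trade-off condition cannot be dropped.
- We show that requiring the condition for all surrogate Q-functions makes the problem degenerate: regret $\widetilde O(dH)$ is then attainable (Proposition 1).

*Table 1. Regret bounds for linear RL. The last row concerns algorithms that are minimax optimal in objective 1.*

| Result | Objectives | Regret |
|---|---|---|
| Jin et al. (2020) | Single | $\widetilde O(\sqrt{d^3H^4K})$ |
| He et al. (2023) | Single | $\widetilde O(\sqrt{d^2H^3K}+d^7H^8)$ |
| Xue et al. (2025a) | Multiple | $\widetilde O(\Lambda^i(\lambda)\sqrt{d^2H^4K})$ |
| **Theorem 1** | Multiple | $\widetilde O((1+\lambda)^{i-1}(\sqrt{d^2H^3K}+d^5H^6))$ |
| **Theorem 2** | Multiple | $\Omega((1+\lambda(1+\lambda)^{i-2})\sqrt{d^2H^3K})$ |

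## 2. Related Work

We recall the two lines of work that meet in this problem.

### 2.1. Linear Reinforcement Learning

Jin et al. (2020) analyzed optimistic least-squares value iteration, and Zhou et al. (2021) proved the lower bound $\Omega(\sqrt{d^2H^3K})$. He et al. (2023) and Agarwal et al. (2023) matched it by variance-weighted regression. Zhao et al. (2026) obtained a variance-dependent bound with lower-order term $d^5H^4$. All of these results concern one reward.

Our regression weights, and the splitting of an estimated value into the optimal value and a small residual, follow He et al. (2023), who build on Azar et al. (2017) and Zhou & Gu (2022). Our exploration policy is of the reward-free type (Wang et al., 2020). Switching occasionally to an exploratory policy also appears in Agarwal et al. (2023).

### 2.2. Multi-objective Reinforcement Learning

Gábor et al. (1998) and Skalse et al. (2022) studied the convergence of lexicographic RL. Regret has been analyzed for lexicographic multi-armed bandits (Hüyük & Tekin, 2021), Lipschitz bandits (Xue et al., 2025b) and matrix bandits (Xue et al., 2026). The last two works obtain the factor $\Lambda^i(\lambda)$ by elimination, and Xue et al. (2025b) also prove a bandit lower bound in the trade-off parameter.

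Xue et al. (2026) further analyze a single scalarization with weights $(1+\lambda)^{m-j}$, which costs a factor $\sum_{j\le m}(1+\lambda)^{j-1}$ in every objective. Our reward transformation uses similar geometric weights, but keeps one reward for each objective.

Adjusting weights online to reach a target vector goes back to Blackwell (1956). Chen & Zhang (2026) combine optimistic and conservative values with multiplicative weights to learn a separate policy for each of many rewards in a tabular MDP. Here a single sequence of policies must serve all objectives.

## 3. Preliminaries

**Notation.** Let $[N]=\{1,\dots,N\}$ and $\|v\|_A=\sqrt{v^\top Av}$. Clipping to $[0,c]$ is written $[\cdot]_{[0,c]}$, and vector inequalities are coordinatewise. The symbols $\widetilde O$ and $\lesssim$ hide absolute constants and powers of $\log(2mdHK/\delta)$. Throughout, $\kappa_i=(1+\lambda)^{i-1}$.

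**MORL.** A multi-objective MDP (MOMDP) has a standard Borel state space $\mathcal S$, a finite action set $\mathcal A$, kernels $\mathbb P_h$, and deterministic rewards $\boldsymbol r_h:\mathcal S\times\mathcal A\to[0,1]^m$ for $h\in[H]$. We write $\mathbb P_hf(x,a)$ and $\mathbb V_hf(x,a)$ for the mean and variance of $f$ under $\mathbb P_h(\cdot|x,a)$. A policy $\pi:\mathcal S\times[H]\to\mathcal A$ has values
$$\boldsymbol Q_{\pi,h}=\boldsymbol r_h+\mathbb P_h\boldsymbol V_{\pi,h+1},\qquad \boldsymbol V_{\pi,h}(x)=\boldsymbol Q_{\pi,h}(x,\pi(x,h)),\qquad \boldsymbol V_{\pi,H+1}=0 .$$

**Definition 1.** An MOMDP is *linear* with known features $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ if $\mathbb P_h(\cdot|x,a)=\langle\phi(x,a),\boldsymbol\mu_h(\cdot)\rangle$ and $r_h^i(x,a)=\langle\phi(x,a),\boldsymbol\theta_h^i\rangle$ for unknown $\boldsymbol\mu_h$ and $\boldsymbol\theta_h^i$. We require $\|\phi\|\le1$, $\|\boldsymbol\theta^i_h\|\le\sqrt d$, and $\|\int f\,\mathrm d\boldsymbol\mu_h\|\le\sqrt d$ whenever $|f|\le1$.

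**Definition 2.** A vector $\boldsymbol u$ *lexicographically dominates* $\boldsymbol v$ if $\boldsymbol u-\boldsymbol v$ is nonzero and its first nonzero coordinate is positive. A policy $\pi_*$ is *lexicographically optimal* if no $\boldsymbol V_{\pi,1}(x)$ dominates $\boldsymbol V_{\pi_*,1}(x)$, for any $x$.

**The Learning Process.** In episode $k$ the agent sees an initial state $x_{k,1}$, which may depend arbitrarily on the past. It then chooses a policy $\pi_k$ and observes the pairs $z_{k,h}=(x_{k,h},a_{k,h})$ and their rewards. Let $\mathbb E_k$ denote expectation over this trajectory, given the past, $x_{k,1}$ and $\pi_k$. The regret in objective $i$ is
$$R^i(K)=\sum_{k=1}^K\big(V^i_{\pi_*,1}-V^i_{\pi_k,1}\big)(x_{k,1}).$$

For $\lambda\ge0$, define
$$\mathcal C_\lambda=\Big\{\boldsymbol v\in\mathbb R^m:\ v^1\ge0,\ \ -v^i\le\lambda\max_{j<i}v^j\ \text{ for }2\le i\le m\Big\}.$$
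This set is closed under nonnegative scaling and under adding nonnegative vectors.

**Assumption 1.** For a known $\lambda$ and a lexicographically optimal $\pi_*$, every gap vector $\boldsymbol\Delta_h(x,a)=\boldsymbol V_{\pi_*,h}(x)-\boldsymbol Q_{\pi_*,h}(x,a)$ lies in $\mathcal C_\lambda$.

Xue et al. (2025a, Assumption 1) require
$$\tilde{\boldsymbol Q}_h(x,\pi_*(x,h))-\tilde{\boldsymbol Q}_h(x,a)\in\mathcal C_\lambda,\qquad \tilde{\boldsymbol Q}_h=\boldsymbol r_h+\mathbb P_h\tilde{\boldsymbol V}_{h+1},\tag{1}$$
where $\tilde{\boldsymbol V}_{h+1}(x')$ is a sum of later reward vectors with weights depending on $x'$. They do not restrict the weights, and their proof applies (1) to the value estimates of every episode. Assumption 1 is the single case $\tilde{\boldsymbol V}=\boldsymbol V_{\pi_*}$.

## 4. Algorithm

Our algorithm, Lexicographic Target Tracking (LTT), eliminates no actions. It computes a pessimistic target for each objective and shifts weight toward the objectives that fall short of their targets.

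**Initialization.** Define a linear map $\mathrm T$ on $\mathbb R^m$ recursively, and use it to transform the rewards:
$$(\mathrm T\boldsymbol v)^i=v^i+\lambda\sum_{j<i}(\mathrm T\boldsymbol v)^j,\qquad g_h^i=(\mathrm T\boldsymbol r_h)^i/\kappa_i .$$
For a probability vector $w$ on $[m]$, let $g^w=\sum_jw^jg^j$. Write $G^j_{\pi,h}$ and $G^w_{\pi,h}$ for the state values of $\pi$ under $g^j$ and $g^w$, and abbreviate the subscript $\pi_*$ to $*$. With a large absolute constant $C_0$, set
$$\iota=C_0\log(2mdHK/\delta),\qquad \beta=\sqrt d\,\iota,\qquad \bar\beta=4d\sqrt H\,\iota,\qquad \gamma=6\sqrt d\,H\bar\beta .$$

**Planning.** All objectives share one weighted regression. With $\phi_{\tau,h}=\phi(z_{\tau,h})$, let
$$\mathrm U_{k,h}=H^{-2}\mathrm I+\sum_{\tau<k}\sigma_{\tau,h}^{-2}\phi_{\tau,h}\phi_{\tau,h}^\top,\qquad u_{k,h}(z)=\|\phi(z)\|_{\mathrm U_{k,h}^{-1}}\le H,$$
$$\hat{\mathbb B}_{k,h}(g,f)(z)=\phi(z)^\top\mathrm U_{k,h}^{-1}\sum_{\tau<k}\sigma_{\tau,h}^{-2}\phi_{\tau,h}\big(g_h(z_{\tau,h})+f(x_{\tau,h+1})\big).$$
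The routine $\mathrm{Plan}_k(g,b,c)$ starts from $f_{H+1}=0$. For $h=H,\dots,1$ it sets
$$q_h=\hat{\mathbb B}_{k,h}(g,f_{h+1})+b\,u_{k,h},\qquad f_h(x)=\big[\max_aq_h(x,a)\big]_{[0,c]},\qquad \pi(x,h)\in\arg\max_aq_h(x,a).$$
It returns $(f,\pi)$.

---

**Algorithm 1** Lexicographic Target Tracking

Let $w_1$ be uniform on $[m]$. For $k=1,\dots,K$:

1. For each $j\in[m]$, let $\underline G^j_k$ be the values returned by $\mathrm{Plan}_k(g^j,-\beta,H)$.
2. Let $(\bar G_k,\bar\pi_k)=\mathrm{Plan}_k(g^{w_k},3\beta,2H)$ and $(W_k,\tilde\pi_k)=\mathrm{Plan}_k(0,2\bar\beta,2H)$.
3. Observe $x_{k,1}$. If $W_{k,1}(x_{k,1})>1/d$, put $k$ in $\mathcal K_0$ and play $\pi_k=\tilde\pi_k$. Otherwise put $k$ in $\mathcal K_1$ and play $\pi_k=\bar\pi_k$.
4. Set $\sigma_{k,h}$ by (2) and $w_{k+1}$ by (3).

---

**Decision-making.** The function $W_k$ bounds the uncertainty that any policy can accumulate. LTT explores when this is large. Otherwise it plays optimistically for the current mixture of rewards.

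**Policy Update.** The variance of $\underline G^j_{k,h+1}$ at $z_{k,h}$ is estimated by
$$\hat v^j_{k,h}=\big[\hat{\mathbb B}_{k,h}(0,(\underline G^j_{k,h+1})^2)(z_{k,h})\big]_{[0,H^2]}-\big[\hat{\mathbb B}_{k,h}(0,\underline G^j_{k,h+1})(z_{k,h})\big]_{[0,H]}^2 .$$
The regression weight, which is determined before $x_{k,h+1}$ is drawn, is given by
$$\sigma_{k,h}^2=H+2\max\{0,\max_j\hat v^j_{k,h}\}+4dH\,W_{k,h}(x_{k,h})+\gamma\,u_{k,h}(z_{k,h}).\tag{2}$$
The objective weights are updated by
$$w^j_{k+1}\propto w^j_k\exp\Big(\frac{y^j_k}{H\sqrt K}\Big),\qquad y^j_k=\mathbb 1\{k\in\mathcal K_1\}\Big(\underline G^j_{k,1}(x_{k,1})-\sum_{h=1}^Hg^j_h(z_{k,h})\Big).\tag{3}$$

## 5. Theoretical Guarantees

We first bound the regret of LTT, and then show that the bound is essentially tight.

**Theorem 1.** *In a linear MOMDP satisfying Assumption 1, with probability at least $1-\delta$, LTT satisfies, for all $i\in[m]$,*
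$$R^i(K)\le\widetilde O\Big((1+\lambda)^{i-1}\big(\sqrt{d^2H^3K}+d^5H^6\big)\Big).$$

**Remark 1.** The first term dominates once $K\ge d^8H^9$. We have $\kappa_i=\Lambda^i(\lambda)$ for $i\le2$, and $\kappa_i\le2^{i-1}\Lambda^i(\lambda)$ always. For any fixed number of objectives, the leading term therefore improves on Xue et al. (2025a) by a factor of order $\sqrt H$. The same holds for arbitrary $i$ when $\lambda\le1/i$ or $\lambda\ge i$, because then $\kappa_i\le e\Lambda^i(\lambda)$. The total number of objectives $m$ enters only through logarithms.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $2\le i\le m$, $\lambda\ge0$, $A\ge1$, $H\ge3i$, $d\ge C\log H$ and $K\ge4A^2\kappa_i^2d^6H^3$. Put $\rho_i=1+\lambda(1+\lambda)^{i-2}$. For every algorithm, there is a linear MOMDP satisfying Assumption 1 on which*
$$\mathbb E R^1(K)\ge cA\sqrt{d^2H^3K}\qquad\text{or}\qquad \mathbb E R^i(K)\ge\frac{c\,\rho_i}{A}\sqrt{d^2H^3K}.$$
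*This holds even with three states, a fixed initial state and known rewards.*

**Remark 2.** We have $\kappa_i/\rho_i\le\min\{\kappa_i,1+1/\lambda\}$, which is at most $2$ for $\lambda\ge1$. Take $A$ polylogarithmic. An algorithm that matches Theorem 1 in objective 1 then cannot improve its leading term in objective $i$ by more than this ratio and logarithms.

Theorem 2 has two further consequences.

- Taking $\lambda=1$, $m=i$, $H=3i$, $d=\lceil C\log H\rceil$ and $K=8^i$ shows that no bound $\widetilde O(\Lambda^i(\lambda)\,\mathrm{poly}(d,H)\sqrt K)$ holds for all objectives under Assumption 1.
- Taking $m=2$ and $\lambda=K^{1/4}$ shows that no bound $\widetilde O(\mathrm{poly}(d,H)\sqrt K)$ holds without a trade-off condition.

The next statement treats the strongest form of (1).

**Proposition 1.** *Suppose that a linear MOMDP satisfies (1) for all nonnegative weights and all choices of the later reward vectors. Then Assumption 1 holds. Moreover, some polynomial-time algorithm has $R^i(K)=O(dH+H\log(2/\delta))$ for all $i$, with probability at least $1-\delta$.*

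**Complexity Analysis.** Episode $k$ makes $m+2$ backward passes over $(k-1)H$ stored states, and the passes share the widths $u_{k,h}$. The total cost is $O(K^2H|\mathcal A|d(d+m)+KHmd^2)$ arithmetic operations.

## 6. Challenges and Key Techniques

This section describes the obstacles and states the lemmas that overcome them. Proofs are in the appendix.

### 6.1. Challenges

**Trade-offs Compound.** The regret of a policy is an expected sum of gap vectors, and $\mathcal C_\lambda$ is not closed under addition.

**Example 1.** *The vectors $(1,-1,-1)$ and $(0,1,-1)$ lie in $\mathcal C_1$, but their sum $(1,0,-2)$ does not.*

Thus Assumption 1 need not extend to whole policies or to estimated Q-functions, and the bandit elimination argument is unavailable.

**Many Objectives Share One Trajectory.** Optimizing the average of the rewards $g^j$ gives a bound that is $m$ times too large. In addition, a shared regression must be weighted by the largest of the $m$ variances. Applying the law of total variance to each objective bounds the sum of these maxima only by $mH^2$.

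**Testing Can Be Easier Than Learning.** Our lower bound makes the agent decide whether a subproblem is worth entering. Standard lower bounds show only that it is hard to act well inside the subproblem, which is not enough.

### 6.2. Key Techniques

The map $\mathrm T$ sends $\mathcal C_\lambda$ into the nonnegative orthant, which is closed under addition.

**Lemma 1.** *Each $g^i$ is a convex combination of $r^1,\dots,r^i$. Every $\boldsymbol v\in\mathcal C_\lambda$ satisfies $\mathrm T\boldsymbol v\ge0$ and $\mathrm T\boldsymbol v\ge\boldsymbol v$. If all gap vectors of a policy $\pi_*$ lie in $\mathcal C_\lambda$, then $\pi_*$ is lexicographically optimal, it is optimal for every $g^w$ at every $(x,h)$, and*
$$V^i_{\pi_*,1}-V^i_{\pi,1}\le\kappa_i\,(G^i_{*,1}-G^i_{\pi,1})\quad\text{for every }\pi.$$

The error of a pessimistic value is controlled by the uncertainty along the optimal policy (Jin et al., 2021). By Lemma 1, this policy is the same for all $g^j$. One enlarged bonus can therefore pay for the errors of all $m$ targets, whatever $w_k$ is. This is the middle inequality in (i) below. Bonuses that cancel a bias along the comparator policy are also used in adversarial MDPs (Luo et al., 2021).

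Let $\nu_h=\max_j\mathbb V_hG^j_{*,h+1}$.

**Lemma 2.** *With probability at least $1-\delta/2$, the following hold for all $k,h,j,x$.*

*(i) $0\le G^j_{*,h}-\underline G^j_{k,h}\le\bar G_{k,h}-G^{w_k}_{*,h}\le W_{\tau,h}$ for every $\tau\le k$.*

*(ii) $\bar G_{k,h}(x)\le(g_h^{w_k}+\mathbb P_h\bar G_{k,h+1}+4\beta u_{k,h})(x,\bar\pi_k(x,h))$.*

*(iii) $\max_a\mathbb P_hW_{k,h+1}(x,a)\le W_{k,h}(x)\le(\mathbb P_hW_{k,h+1}+3\bar\beta u_{k,h})(x,\tilde\pi_k(x,h))$.*

*(iv) $\sigma_{k,h}^2\le H+4\nu_h(z_{k,h})+12dH\,W_{k,h}(x_{k,h})+2\gamma u_{k,h}(z_{k,h})$.*

A transition kernel of rank $d$ transmits at most $\log(2d)$ nats of information. This yields a law of total variance with the maximum over objectives inside the sum.

**Lemma 3.** *For every policy $\pi$ and every initial state,*
$$\mathbb E_\pi\sum_{h=1}^H\max_j\mathbb V_hG^j_{\pi,h+1}(x_h,a_h)\le H^2(1+\log(2d)).$$

The next lemma bounds the accumulated widths $Z(\mathcal K)=\sum_{k\in\mathcal K}\mathbb E_k\sum_hu_{k,h}(z_{k,h})$.

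**Lemma 4.** *On the event of Lemma 2, outside a further event of probability $\delta/4$, both $\mathcal K=\mathcal K_0$ and $\mathcal K=\mathcal K_1$ satisfy*
$$Z(\mathcal K)\lesssim\Big(dH\sum_{k\in\mathcal K}\Big(H^2+\mathbb E_k\sum_h\nu_h(z_{k,h})+dH^2W_{k,1}(x_{k,1})\Big)\Big)^{1/2}+(dH)^{5/2}.$$

For Theorem 2, we place $i-1$ toll gates in front of a subproblem of the type used by Zhou et al. (2021). Each gate amplifies the uncertainty about the subproblem's value by a factor $1+\lambda$. The following lemma makes this value hard to test.

**Lemma 5.** *Let $H\ge6$, $p\ge C'\log H$ and $n\ge p^6H^3$, where $C'$ is a large absolute constant. Put $\alpha=1/(400\sqrt{Hn})$. There are distributions $\Pi_0,\Pi_1$ on $\{\pm1\}^p$, with supports $\mathcal W_0,\mathcal W_1$, such that:*

*(i) $\langle a,\omega\rangle\le p/2$ for all $a\in\mathcal W_1$ and $\omega\in\mathcal W_0$.*

*(ii) Suppose that an adaptive strategy makes at most $n$ queries $a_t\in\{\pm1\}^p$, each answered by a fresh Bernoulli variable of mean $1/H+\alpha\langle a_t,\omega\rangle$. Then the laws of its transcript under $\omega\sim\Pi_0$ and $\omega\sim\Pi_1$ are within $1/H$ in total variation.*

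Comparing two priors is a standard method in functional estimation (Cai & Low, 2011). The preprint arXiv:2612.11476 gives lower bounds of this kind for optimal values of linear bandits on the cube. Our priors are random codes, in the spirit of channel resolvability (Han & Verdú, 1993).

## 7. Conclusion and Future Work

A trade-off condition on the optimal Q-function is enough to learn every lexicographic objective efficiently at the minimax rate in $d$, $H$ and $K$. Objective $i$ pays a factor $(1+\lambda)^{i-1}$. For $H\ge3i$, this factor is necessary up to $1+1/\lambda$ and logarithms if the first objective is to remain optimal.

Three matters remain open. We have not optimized the term $d^5H^6$, so our improvement concerns large $K$. We do not treat misspecification. Finally, we do not know whether $\Lambda^i(\lambda)$ can replace $\kappa_i$ for many objectives under an intermediate form of (1), such as requiring it for the values of all policies.

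# Appendix

## A. Proof of Theorem 1

Let $\bar R=\max_j\sum_k(G^j_{*,1}-G^j_{\pi_k,1})(x_{k,1})$. By Lemma 1, $R^i(K)\le\kappa_i\bar R$, so it suffices to bound $\bar R$. We work on the events of Lemmas 2 and 4.

**Exploration episodes.** Let $N=|\mathcal K_0|$ and $Y=\sum_{k\in\mathcal K_0}W_{k,1}(x_{k,1})$, so that $N\le dY$. Unrolling Lemma 2(iii) along $\tilde\pi_k$ gives $Y\le3\bar\beta Z(\mathcal K_0)$. Since $\nu_h\le H^2$, Lemma 4 yields
$$Y\lesssim d\sqrt H\Big(\sqrt{dH(NH^3+dH^2Y)}+(dH)^{5/2}\Big)\lesssim d^2H^{5/2}\sqrt Y+d^{7/2}H^3 .$$
Hence $Y\lesssim d^4H^5$ and $N\lesssim d^5H^5$.

**The remaining episodes.** In the next two displays, all values are taken at $x_{k,1}$. We have $|y^j_k|\le H$, and $\mathbb E_ky^j_k=\underline G^j_{k,1}-G^j_{\pi_k,1}$ for $k\in\mathcal K_1$. Apply Lemma 10(a) to the update (3), and Azuma's inequality to each $\sum_ky_k^j$ and to $\sum_k\langle w_k,y_k\rangle$. Outside an event of probability $\delta/4$, every $j$ satisfies
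$$\sum_{k\in\mathcal K_1}(\underline G^j_{k,1}-G^j_{\pi_k,1})\le\sum_{k\in\mathcal K_1}\sum_lw_k^l(\underline G^l_{k,1}-G^l_{\pi_k,1})+\widetilde O(H\sqrt K).$$
By Lemma 2(i), the inner sum is at most $G^{w_k}_{*,1}-G^{w_k}_{\pi_k,1}$. Now add, for each $k\in\mathcal K_1$, the inequality $G^j_{*,1}-\underline G^j_{k,1}\le\bar G_{k,1}-G^{w_k}_{*,1}$. This gives
$$\sum_{k\in\mathcal K_1}(G^j_{*,1}-G^j_{\pi_k,1})\le\sum_{k\in\mathcal K_1}(\bar G_{k,1}-G^{w_k}_{\pi_k,1})+\widetilde O(H\sqrt K).$$
Unrolling Lemma 2(ii) bounds the sum on the right by $4\beta Z(\mathcal K_1)$. Therefore
$$\bar R\lesssim HN+H\sqrt K+\sqrt d\,Z(\mathcal K_1).\tag{4}$$

**The total variance.** Let $D^j_t=(\mathrm T\boldsymbol\Delta_t)^j/\kappa_j\ge0$ be the gap for $g^j$. By linearity, there are vectors $v^j_t\in\mathbb R^d$ with
$$D^j_t(x,a)=\langle\phi(x,\pi_*(x,t))-\phi(x,a),v^j_t\rangle .$$
For each $t$, apply Lemma 9 to $\{v^j_t\}_{j\in[m]}$, and let $J$ collect all the chosen indices. Then $|J|\le dH$. Because the gaps are nonnegative, $\max_jD^j_t\le2\sum_{j\in J}D^j_t$ pointwise.

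Put $f^j=G^j_{*,h+1}-G^j_{\pi_k,h+1}\in[0,H]$. Then
$$\nu_h\le2\max_j\mathbb V_hG^j_{\pi_k,h+1}+2H\,\mathbb P_h\max_jf^j .$$
Since $f^j(x)=\mathbb E_{\pi_k}[\sum_{t>h}D^j_t\mid x_{h+1}=x]$, we have
$$\mathbb E_k\max_jf^j(x_{k,h+1})\le2\sum_{j\in J}\mathbb E_k\sum_tD_t^j(z_{k,t})=2\sum_{j\in J}(G^j_{*,1}-G^j_{\pi_k,1})(x_{k,1}).$$
Summing over $h$ and $k$ and using Lemma 3,
$$\sum_k\mathbb E_k\sum_h\nu_h(z_{k,h})\le2KH^2(1+\log(2d))+4dH^3\bar R .$$

**Conclusion.** On $\mathcal K_1$ we have $dH^2W_{k,1}(x_{k,1})\le H^2$. Lemma 4 therefore gives
$$Z(\mathcal K_1)\lesssim\sqrt{dH(H^2K+dH^3\bar R)}+(dH)^{5/2}.$$
Substituting into (4),
$$\bar R\lesssim d^5H^6+\sqrt{d^2H^3K}+\sqrt{d^3H^4\bar R}.$$
Solving for $\bar R$ proves the theorem. $\square$

## B. Proof of Proposition 1

Fix $(x,a,h)$, and let $a_*=\pi_*(x,h)$ and $\boldsymbol v=\boldsymbol r_h(x,a_*)-\boldsymbol r_h(x,a)$. Zero weights in (1) give $\boldsymbol v\in\mathcal C_\lambda$. We claim that $\boldsymbol\Delta_h(x,a)=\boldsymbol v$.

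This is clear if all rewards after step $h$ vanish. Otherwise, let $\boldsymbol r'\ne0$ be a later reward vector. Suppose that some set $B$ has $\mathbb P_h(B|x,a)-\mathbb P_h(B|x,a_*)=b>0$. Taking $\tilde{\boldsymbol V}_{h+1}=s\mathbb 1_B\,\boldsymbol r'$ gives $\boldsymbol v-sb\,\boldsymbol r'\in\mathcal C_\lambda$ for all $s>0$. Since $\mathrm T\boldsymbol r'$ has a positive coordinate, this contradicts Lemma 1 for large $s$. So the two kernels coincide. This proves the claim, and with it Assumption 1.

Consider the following policy. At $(x,h)$, if some action has a feature outside the span of the features previously played at step $h$, play it. Otherwise, all reward vectors at $(x,h)$ are determined by past observations, and the policy plays an action whose reward vector is lexicographically largest.

Steps of the second kind have zero gap, because the first nonzero coordinate of any vector in $\mathcal C_\lambda$ is positive. Steps of the first kind have gap at most $1$ in each coordinate. If episode $k$ has $n_k\le H$ steps of the first kind, then $\sum_kn_k\le dH$ and $R^i(K)\le\sum_k\mathbb E_kn_k$. Lemma 7(b) completes the proof. $\square$

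## C. Proof of Lemma 1

The matrix $\mathrm T$ is lower triangular with unit diagonal and nonnegative entries. Since $1+\lambda\sum_{j<i}\kappa_j=\kappa_i$, its $i$-th row sums to $\kappa_i$. This proves the first claim.

Let $\boldsymbol v\in\mathcal C_\lambda$. We show by induction that $(\mathrm T\boldsymbol v)^i\ge\max\{0,v^i\}$. The case $i=1$ is immediate. For $i>1$, the induction hypothesis gives
$$\lambda\sum_{j<i}(\mathrm T\boldsymbol v)^j\ge\max\Big\{0,\lambda\max_{j<i}v^j\Big\}\ge\max\{0,-v^i\},$$
and adding $v^i$ completes the step.

By telescoping, $(\boldsymbol V_{\pi_*,h}-\boldsymbol V_{\pi,h})(x)=\mathbb E_\pi[\sum_{t\ge h}\boldsymbol\Delta_t(x_t,a_t)\mid x_h=x]$. This vector $\boldsymbol v$ inherits the linear inequalities $\mathrm T\boldsymbol v\ge0$ and $\mathrm T\boldsymbol v\ge\boldsymbol v$. The first gives optimality for every $g^w$. It also forces the first nonzero coordinate of $\boldsymbol v$ to be positive, which gives lexicographic optimality. The second is the stated comparison of values. $\square$

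## D. Proof of Lemma 2

Define
$$S_{k,h}(f)=\sum_{\tau<k}\sigma_{\tau,h}^{-2}\phi_{\tau,h}\big(f(x_{\tau,h+1})-\mathbb P_hf(z_{\tau,h})\big).$$
Let $g$ be $0$ or some $g^w$, and let $|f|\le4H$. Then $g_h+\mathbb P_hf=\langle\phi,v\rangle$ with $\|v\|\le5H\sqrt d$, and the regression error equals $\phi^\top\mathrm U_{k,h}^{-1}(S_{k,h}(f)-H^{-2}v)$. Hence
$$|\hat{\mathbb B}_{k,h}(g,f)-g_h-\mathbb P_hf|\le\big(\|S_{k,h}(f)\|_{\mathrm U_{k,h}^{-1}}+5\sqrt d\big)\,u_{k,h}.\tag{5}$$
We use the following bound, which is proved in Appendix I.

**Lemma 6.** *Let $\mathcal G$ be a fixed class of functions bounded by $4H$ that has a sup-norm $1/(dK)$-cover of size at most $e^L$, where $L\ge d\iota$. Let $s\ge d^{-1/2}$. With probability at least $1-\delta/6$, the following holds for all $k,h$ and $f\in\mathcal G$. If $\mathbb V_hf(z_{\tau,h})\le s^2\sigma_{\tau,h}^2$ for all $\tau<k$, then*
$$\|S_{k,h}(f)\|_{\mathrm U_{k,h}^{-1}}=O(s\sqrt L+HL/\gamma),$$
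*with an absolute constant that does not depend on $C_0$.*

**The good event.** Let $\mathcal F$ consist of the functions
$$x\mapsto\big[\max_a\big(\langle\phi(x,a),v\rangle\pm\|\phi(x,a)\|_M\big)\big]_{[0,c]}$$
with $c\in\{H,2H\}$, $\|v\|\le3dKH^2$ and $0\preceq M\preceq(2\bar\beta H)^2\mathrm I$. It contains all values returned by Plan, whose regression vectors have norm at most $3KH^2$. By Lemma 1 it also contains every $G^w_{*,h}$.

Changing $(v,M)$ to $(v',M')$ changes such a function by at most $\|v-v'\|+\|M-M'\|_F^{1/2}$. A volume argument therefore gives a $1/(4dK)$-cover of $\mathcal F$ with log-size $O(d^2\log(2dHK\iota))$, which is at most $d^2\iota/3$ for large $C_0$. We apply Lemma 6 three times.

| | Class | $L$ | $s$ | Resulting bound |
|---|---|---|---|---|
| (a) | $\{G^j_{*,h}\}_{j,h}$ | $d\iota$ | $1$ | $O(\sqrt{d\iota})$ |
| (b) | $\{f-f':f,f'\in\mathcal F\}$ | $d^2\iota$ | $d^{-1/2}$ | $O(\sqrt{d\iota})$ |
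| (c) | $\{f,\ f^2/H:f\in\mathcal F\}$ | $d^2\iota$ | $2\sqrt H$ | $O(d\sqrt{H\iota})$ |

The rest of the proof is deterministic on these three events.

**Coarse bounds.** The variance condition in (c) always holds, since $\sigma^2_{\tau,h}\ge H$. For large $C_0$, (5) gives $|\hat{\mathbb B}_{k,h}(0,f)-\mathbb P_hf|\le\bar\beta u_{k,h}$ on that class. This proves (iii), together with
$$W_{k,h}(x)\ge\min\big\{2H,\max_a(\mathbb P_hW_{k,h+1}+\bar\beta u_{k,h})(x,a)\big\},\tag{6}$$
$$|\hat v^j_{k,h}-\mathbb V_h\underline G^j_{k,h+1}(z_{k,h})|\le3H\bar\beta\,u_{k,h}(z_{k,h})\le\tfrac12\gamma\,u_{k,h}(z_{k,h}).\tag{7}$$
By (iii) and $W\le2H$, any $f$ with $|f|\le W_{\tau,h+1}$ satisfies
$$\mathbb V_hf(z_{\tau,h})\le2H\,W_{\tau,h}(x_{\tau,h})\le\sigma^2_{\tau,h}/d.\tag{8}$$

**Sharp bounds.** We prove (i) and (ii) by induction on $k$, and for each $k$ by backward induction on $h$. At $h=H+1$, all functions in (i) vanish. Assume (i) for all earlier episodes and for $(k,h+1)$.

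For $\tau<k$, apply (8) to $G^j_{*,h+1}-\underline G^j_{\tau,h+1}$. Together with (7), this gives
$$\mathbb V_hG^j_{*,h+1}(z_{\tau,h})\le2\hat v^j_{\tau,h}+\gamma u_{\tau,h}(z_{\tau,h})+4HW_{\tau,h}(x_{\tau,h})\le\sigma_{\tau,h}^2 .$$
So (a) bounds each $S_{k,h}(G^j_{*,h+1})$. By convexity it also bounds $S_{k,h}(G^{w_k}_{*,h+1})$.

By (i) at $(k,h+1)$ and (8), the residuals $\underline G^j_{k,h+1}-G^j_{*,h+1}$ and $\bar G_{k,h+1}-G^{w_k}_{*,h+1}$ satisfy the variance condition in (b). Since $S_{k,h}$ is linear, (5) gives, for large $C_0$,
$$|\hat{\mathbb B}_{k,h}(g,f)-g_h-\mathbb P_hf|\le\beta u_{k,h}\quad\text{for }(g,f)=(g^j,\underline G^j_{k,h+1})\text{ and }(g^{w_k},\bar G_{k,h+1}).\tag{9}$$
This proves (ii). We now check the three inequalities in (i) at a state $x$, writing $z_*=(x,\pi_*(x,h))$.

*First inequality.* By (9) and Lemma 1, every pessimistic action value at $x$ is at most $(g_h^j+\mathbb P_hG^j_{*,h+1})(x,a)\le G^j_{*,h}(x)$. Clipping preserves this bound.

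*Second inequality.* Evaluating the pessimistic backup at $z_*$ gives
$$(G^j_{*,h}-\underline G^j_{k,h})(x)\le\min\big\{H,\ \big(2\beta u_{k,h}+\mathbb P_h(G^j_{*,h+1}-\underline G^j_{k,h+1})\big)(z_*)\big\}.$$
The optimistic backup has bonus $3\beta u_{k,h}$ and is clipped at $2H\ge G^{w_k}_{*,h}+H$. Evaluating it at $z_*$ gives
$$(\bar G_{k,h}-G^{w_k}_{*,h})(x)\ge\min\big\{H,\ \big(2\beta u_{k,h}+\mathbb P_h(\bar G_{k,h+1}-G^{w_k}_{*,h+1})\big)(z_*)\big\}.$$
By the induction hypothesis, the second right-hand side is at least the first.

*Third inequality.* For $\tau\le k$ we have $4\beta u_{k,h}\le\bar\beta u_{\tau,h}$. Using (ii), Lemma 1, the induction hypothesis and (6),
$$(\bar G_{k,h}-G^{w_k}_{*,h})(x)\le\min\big\{2H,\max_a(\mathbb P_hW_{\tau,h+1}+\bar\beta u_{\tau,h})(x,a)\big\}\le W_{\tau,h}(x).$$
This closes the induction.

Finally, (i), (7) and (8) give $\hat v^j_{k,h}\le2\nu_h(z_{k,h})+4HW_{k,h}(x_{k,h})+\frac12\gamma u_{k,h}(z_{k,h})$. Substituting into (2) proves (iv). $\square$

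## E. Proof of Lemma 3

Under $\pi$, the states form a Markov chain with $x_1$ fixed. For $h<t\le H$, let $\chi_{h,t}$ be the total variation distance between the conditional laws of $x_t$ given $x_{h+1}$ and given $x_h$. All rewards $g^j$ lie in $[0,1]$, so for every $j$,
$$\big|G^j_{\pi,h+1}(x_{h+1})-\mathbb P_hG^j_{\pi,h+1}(x_h,a_h)\big|\le\sum_{t>h}\chi_{h,t}.$$
By Cauchy–Schwarz, the quantity in the lemma is at most $H\sum_t\sum_{h<t}\mathbb E\chi_{h,t}^2$.

Fix $t\ge2$ and bound $\chi_{t-1,t}$ by $1$. For the other terms, Pinsker's inequality, the Markov property and the chain rule for mutual information give
$$\sum_{h\le t-2}\mathbb E\chi_{h,t}^2\le\tfrac12\sum_{h\le t-2}I(x_t;x_{h+1}\mid x_1,\dots,x_h)=\tfrac12I(x_t;x_{t-1}).$$

Apply Lemma 9 to the set of all features, obtaining pairs $z_1,\dots,z_{d'}$ with $d'\le d$. Let $\bar P$ be the average of the laws $\mathbb P_{t-1}(\cdot|z_l)$. By linearity, $\mathbb P_{t-1}(\cdot|z)\le2d\,\bar P$ for every $z$. Therefore
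$$I(x_t;x_{t-1})\le\mathbb E\,\mathrm{KL}\big(\mathbb P_{t-1}(\cdot|x_{t-1},a_{t-1})\,\big\|\,\bar P\big)\le\log(2d).$$
Summing over $t$ proves the lemma. $\square$

## F. Proof of Lemma 4

In this proof, $u_{k,h}$, $\nu_h$ and $W_{k,h}$ are evaluated along the trajectory of episode $k$. By (2), $u_{k,h}^2/\sigma_{k,h}^2\le H/\gamma\le1$. Lemma 8, applied to the vectors $\phi_{k,h}/\sigma_{k,h}$, gives
$$\sum_{k,h}u_{k,h}^2/\sigma_{k,h}^2\le2dH\log(1+KH)\le dH\iota .$$

Let $\hat Z=\sum_{k\in\mathcal K}\sum_hu_{k,h}$ and $X_k=\sum_h(H+4\nu_h+12dHW_{k,h})$. By Cauchy–Schwarz and Lemma 2(iv),
$$\hat Z^2\le dH\iota\Big(\sum_{k\in\mathcal K}X_k+2\gamma\hat Z\Big),\qquad\text{so}\qquad\hat Z\lesssim\Big(dH\sum_{k\in\mathcal K}X_k\Big)^{1/2}+(dH)^{5/2}.$$

Whether $k\in\mathcal K$ is known before the trajectory is drawn. Moreover, $\sum_hu_{k,h}\le H^2$ and $X_k=O(dH^3)$ always. By Lemma 7(b), outside an event of probability $\delta/4$, both choices of $\mathcal K$ satisfy
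$$Z(\mathcal K)\lesssim\hat Z+H^2,\qquad\sum_{k\in\mathcal K}X_k\lesssim\sum_{k\in\mathcal K}\mathbb E_kX_k+dH^3 .$$
The left inequality in Lemma 2(iii) gives $\mathbb E_kW_{k,h}(x_{k,h})\le W_{k,1}(x_{k,1})$. Combining these bounds proves the lemma. $\square$

## G. Proof of Theorem 2

Let $p=d-4$ and $n=\lfloor K/(2A^2)\rfloor\ge\kappa_i^2d^6H^3$. Take $\alpha,\Pi_0,\Pi_1,\mathcal W_1$ from Lemma 5, and set
$$H'=\lfloor H/3\rfloor,\qquad q_0=1-\Big(1-\frac1H-\frac{\alpha p}2\Big)^{H'},\qquad\varepsilon=\frac{(H')^2\alpha p}{12}=\Theta\Big(\sqrt{d^2H^3/n}\Big).$$
The lower bound on $n$ ensures $\alpha p\le1/(2H)$ and $\varepsilon\kappa_i\le1/2$.

**Tolls.** Let $\boldsymbol e_j$ be the coordinate vectors of $\mathbb R^m$ and let $\mathbf 1$ be their sum. Define
$$\boldsymbol c_j=\kappa_j\sum_{l\ge j}\boldsymbol e_l,\qquad\boldsymbol v_j=\boldsymbol c_j-\boldsymbol c_{j+1}=\kappa_j\Big(\boldsymbol e_j-\lambda\sum_{l>j}\boldsymbol e_l\Big).$$
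Both vectors lie in $\mathcal C_\lambda$. The tolls are $\boldsymbol t_1=\boldsymbol c_i$ and $\boldsymbol t_h=\boldsymbol v_{i-h}$ for $2\le h<i$. Their entries have absolute value at most $\kappa_i$. By telescoping,
$$\sum_{l=h}^{i-1}\boldsymbol t_l=\mathbf 1-\boldsymbol c_{i-h+1}\quad(2\le h<i),\qquad\sum_{l=1}^{i-1}\boldsymbol t_l=\mathbf 1-\boldsymbol v_{i-1}.\tag{10}$$

**Instances.** The states are $\mathsf s$ (start), $\mathsf w$ (win) and $\mathsf e$ (exit). The last two are absorbing. Actions are pairs $(b,a)\in\{0,1\}\times\mathcal W_1$. An instance is specified by sign vectors $\omega_h$, and has three disjoint groups of steps.

- *Gates, $h<i$.* At $\mathsf s$, the choice $b=1$ ("continue") stays at $\mathsf s$ and earns $\frac12\mathbf 1-\varepsilon\boldsymbol t_h$. The choice $b=0$ ("exit") moves to $\mathsf e$. All other rewards at these steps, including that of exiting, are $\frac12\mathbf 1$.
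- *Trials, $i\le h<i+H'$.* From $\mathsf s$, the agent moves to $\mathsf w$ with probability $1/H+\alpha\langle a,\omega_h\rangle$, and otherwise stays.
- *Payoff, $h>H-H'$.* The rewards at $\mathsf w$, $\mathsf e$ and $\mathsf s$ are $\mathbf 1$, $q_0\mathbf 1$ and $0$, respectively.

All unspecified rewards are zero, and all unspecified transitions keep the state. The rewards lie in $[0,1]^m$ and do not depend on $\omega$.

The features are
$$\phi(\mathsf s,(b,a))=\tfrac1{\sqrt2}(b,1-b,0,0,a/\sqrt p),\quad\phi(\mathsf w,\cdot)=\tfrac1{\sqrt2}(0,0,1,0,\mathbf 0),\quad\phi(\mathsf e,\cdot)=\tfrac1{\sqrt2}(0,0,0,1,\mathbf 0).$$
Each $r^j_h$, and each $\mathbb P_hf$ with $|f|\le1$, is linear in $\phi$. The first four coefficients have absolute value at most $\sqrt2$. The remaining block is zero, except for $\mathbb P_hf$ at a trial, where it equals $\alpha\sqrt{2p}\,(f(\mathsf w)-f(\mathsf s))\,\omega_h$ and has norm at most $1$. All coefficient vectors thus have norm at most $3\le\sqrt d$, as Definition 1 requires.

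We say that the agent *enters* if it continues at every gate. Let $q$ be the largest winning probability after entering, and let $\xi=H'(q-q_0)$. In the *null case*, the $\omega_h$ are drawn independently from $\Pi_0$. In the *alternative case*, they are drawn independently from $\Pi_1$.

In both cases, let $\pi_*$ maximize the winning probability after the gates. All objectives agree there, so its gaps outside the gates are nonnegative multiples of $\mathbf 1$.

**Null case.** Lemma 5(i) gives $\xi\le0$. Let $\pi_*$ exit at every gate. The gap of continuing is $\varepsilon\boldsymbol t_h$ for $h<i-1$, and $\varepsilon\boldsymbol t_{i-1}-\xi\mathbf 1$ at the last gate. These vectors lie in $\mathcal C_\lambda$, so Assumption 1 holds by Lemma 1.

A policy that exits at once has zero regret. A policy that passes exactly $h\ge1$ gates has regret at least $\varepsilon\sum_{l\le h}t_l^i$ in objective $i$. Since $t_l^i\le0$ for $l\ge2$, (10) shows that this is at least $\varepsilon(1-v^i_{i-1})=\varepsilon\rho_i$.

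**Alternative case.** Now $a=\omega_h$ is available, so $q=1-(1-1/H-\alpha p)^{H'}$. By the mean value theorem,
$$\xi\ge(H')^2\cdot\frac{\alpha p}2\Big(1-\frac2H\Big)^{H'-1}\ge2\varepsilon .$$
Let $\pi_*$ continue at every gate. The gap of exiting at gate $h$ is $\xi\mathbf 1-\varepsilon\sum_{l\ge h}\boldsymbol t_l$. By (10), it equals $(\xi-\varepsilon)\mathbf 1+\varepsilon\boldsymbol c_{i-h+1}$ for $h\ge2$, and $(\xi-\varepsilon)\mathbf 1+\varepsilon\boldsymbol v_{i-1}$ for $h=1$. These vectors lie in $\mathcal C_\lambda$, so Assumption 1 holds again. Their first coordinates are at least $\varepsilon$, so every episode without an entry costs at least $\varepsilon$ in objective 1.

**Comparing the two cases.** Let $E$ be the event that the agent enters in at most $n$ episodes. This event is determined by the interaction stopped at the $(n+1)$-st entry, before which each trial has been played at most $n$ times.

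Change the prior of one $\omega_h$ at a time from $\Pi_0$ to $\Pi_1$. The agent, together with a simulation of the other trials, is a strategy of the kind in Lemma 5(ii). Each change therefore alters the probability of $E$ by at most $1/H$, and the total change is at most $1/3$.

It follows that either $E^c$ has probability at least $1/3$ in the null case, or $E$ has probability at least $1/3$ in the alternative case. In the first situation, some null instance has $\mathbb ER^i(K)\ge\varepsilon\rho_in/3$. In the second, some alternative instance has $\mathbb ER^1(K)\ge\varepsilon(K-n)/3\ge\varepsilon K/6$. Substituting $\varepsilon$ and $n=\Theta(K/A^2)$ proves the theorem. $\square$

## H. Proof of Lemma 5

**The priors.** Let $\Pi_0$ and $\Pi_1$ be the empirical distributions of two independent samples of $\lceil e^{p/20}\rceil$ uniform sign vectors. By Hoeffding's inequality and a union bound, (i) fails with probability at most $4e^{p/10-p/8}$.

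Superlevel sets of polynomials of degree at most two have VC dimension at most $(p+1)^2$. By Lemma 11 and Markov's inequality, with probability tending to one as $p\to\infty$, the two priors agree within $e^{-p/50}$ on all such sets. Fix samples with both properties. Integrating over levels, every such polynomial $q$ satisfies
$$\mathbb E_{\Pi_0}e^{q(\omega)}\le\mathbb E_{\Pi_1}e^{q(\omega)}+e^{-p/50}\max_{\omega\in\{\pm1\}^p}e^{q(\omega)}.\tag{11}$$

**The log-likelihood is almost quadratic.** By conditioning on its randomness and adding queries, we may assume that the strategy is deterministic and makes exactly $n$ queries. The answers $y\in\{0,1\}^n$ then determine the queries. Their likelihood is
$$P_\omega(y)=P_\circ(y)\prod_t(1+s_t\langle a_t,\omega\rangle).$$
Here $P_\circ$ is the law of $n$ independent Bernoulli$(1/H)$ variables, $s_t=H\alpha$ if $y_t=1$, and $s_t=-\alpha/(1-1/H)$ if $y_t=0$. For all $\omega\in[-1,1]^p$ we have $|s_t\langle a_t,\omega\rangle|\le pH\alpha\le1/2$.

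Call $y$ *typical* if it has at most $3n/H$ ones. Every answer has conditional mean at most $3/(2H)$, so Chernoff's bound shows that $y$ is atypical with probability at most $e^{-n/(2H)}$. With $c_1=1/400$, a typical $y$ satisfies
$$\sum_ts_t^2\le3nH\alpha^2+4n\alpha^2\le4c_1^2,\qquad\sum_t|s_t\langle a_t,\omega\rangle|^3\le4c_1^2p^3H\alpha\le\zeta:=4c_1^3/H .$$
For $|x|\le1/2$ we have $|\log(1+x)-x+x^2/2|\le|x|^3$. So $\log P_\omega(y)$ is within $\zeta$ of a quadratic polynomial in $\omega$, and (11) gives
$$\mathbb E_{\Pi_0}P_\omega(y)\le e^{2\zeta}\Big(\mathbb E_{\Pi_1}P_\omega(y)+e^{-p/50}\max_\omega P_\omega(y)\Big).\tag{12}$$

**The maximum likelihood has a small sum.** Run projected online gradient descent on $[-1,1]^p$ with the convex losses $-\log(1+s_t\langle a_t,\omega\rangle)$, starting from $0$ with step $\eta=1/(4c_1)$. The squared gradient norms are at most $4ps_t^2$. By Lemma 10(b), the regret on a typical $y$ is at most $p/(2\eta)+8\eta pc_1^2=p/100$.

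The iterate $\hat\omega_t$ depends only on $y_1,\dots,y_{t-1}$. Hence $\hat P(y)=P_\circ(y)\prod_t(1+s_t\langle a_t,\hat\omega_t\rangle)$ is a probability distribution. The regret bound says that $\max_\omega P_\omega(y)\le e^{p/100}\hat P(y)$ for typical $y$.

Summing (12) over the typical points of any event now bounds the total variation distance by
$$e^{-n/(2H)}+(e^{2\zeta}-1)+e^{2\zeta}e^{-p/100}.$$
This is at most $1/H$ when $C'$ is large. $\square$

## I. Proof of Lemma 6

Fix $h$ and omit it from the notation. We have $H^{-2}\mathrm I\preceq\mathrm U_k\preceq K\mathrm I$. Let $\mathcal N$ be a $1/(2\sqrt K)$-net of the Euclidean ball of radius $H$, with $\log|\mathcal N|\le d\iota$. Every unit vector of the norm $\|\cdot\|_{\mathrm U_k}$ is within $1/2$ of $\mathcal N$ in that norm. Hence, for every vector $S$,
$$\|S\|_{\mathrm U_k^{-1}}\le2\max\{\langle v,S\rangle:v\in\mathcal N,\ \|v\|_{\mathrm U_k}\le2\}.\tag{13}$$

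We may take the functions in the cover to be bounded by $4H$. For such a function $f'$ and for $v\in\mathcal N$, define
$$X_\tau=\sigma_\tau^{-2}\langle v,\phi_\tau\rangle\big(f'(x_{\tau,h+1})-\mathbb Pf'(z_\tau)\big)\,\mathbb 1\big\{\|v\|_{\mathrm U_{\tau+1}}\le2,\ \mathbb Vf'(z_\tau)\le4s^2\sigma_\tau^2\big\}.$$
The indicator is determined before $x_{\tau,h+1}$ is drawn, so the $X_\tau$ are martingale differences.

When the indicator equals one, $|\langle v,\phi_\tau\rangle|\le2u_\tau(z_\tau)\le2\sigma_\tau^2/\gamma$. Thus $|X_\tau|\le16H/\gamma$. Since $\mathrm U_\tau$ increases with $\tau$, the conditional variances sum to at most
$$4s^2\sum_\tau\sigma_\tau^{-2}\langle v,\phi_\tau\rangle^2\,\mathbb 1\{\|v\|_{\mathrm U_{\tau+1}}\le2\}\le16s^2 .$$
Lemma 7(a) and a union bound over $(v,f',k,h)$ give $\sum_{\tau<k}X_\tau=O(s\sqrt L+HL/\gamma)$ with probability at least $1-\delta/6$.

Now let $f$ satisfy the variance condition, and let $f'$ be its nearest point in the cover. For $\tau<k$, the standard deviation of $f'$ at $z_\tau$ is at most $s\sigma_\tau+1/(dK)\le2s\sigma_\tau$. For the vectors $v$ in (13), all indicators with $\tau<k$ therefore equal one. So (13) gives the claimed bound for $f'$. Finally, $\|S_k(f)-S_k(f')\|_{\mathrm U_k^{-1}}\le2\le2s\sqrt L$. $\square$

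## J. Auxiliary Lemmas

**Lemma 7.** *(a) (Freedman, 1975) Let $X_t$ be martingale differences with $|X_t|\le b$ whose conditional variances sum to at most $v$. With probability at least $1-\delta'$,*
$$\sum_tX_t\le\sqrt{2v\log(1/\delta')}+b\log(1/\delta').$$

*(b) Let $X_t\in[0,b]$ be adapted, with conditional means $\bar X_t$. With probability at least $1-\delta'$, each of $\sum_tX_t$ and $\sum_t\bar X_t$ is at most twice the other plus $2b\log(2/\delta')$.*

Part (b) is Markov's inequality for the two supermartingales $\exp\big(\sum_t(\pm X_t-(e^{\pm1}-1)\bar X_t)/b\big)$.

**Lemma 8** (Abbasi-Yadkori et al., 2011, Lemma 11). *If $\mathrm U_1\succ0$ and $\mathrm U_{t+1}=\mathrm U_t+\psi_t\psi_t^\top$, then*
$$\sum_{t\le K}\min\{1,\|\psi_t\|^2_{\mathrm U_t^{-1}}\}\le2\log(\det\mathrm U_{K+1}/\det\mathrm U_1).$$

**Lemma 9** (barycentric spanners; Awerbuch & Kleinberg, 2008). *Every bounded subset of $\mathbb R^d$ contains at most $d$ points such that each of its points is a linear combination of them with coefficients in $[-2,2]$.*

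To see this, choose from the set a basis of its span whose determinant is at least half the supremum in absolute value, and apply Cramer's rule.

**Lemma 10.** *(a) (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2) For gains $y_k\in[-H,H]^m$, exponential weights with rate $\eta$ and a uniform start satisfy*
$$\max_j\sum_{k\le K}y_k^j-\sum_{k\le K}\langle w_k,y_k\rangle\le\frac{\log m}\eta+\frac{\eta KH^2}2 .$$

*(b) (Zinkevich, 2003) For convex losses, projected online gradient descent started at $0$ with step $\eta$ has regret at most $\|\omega\|^2/(2\eta)+(\eta/2)\sum_t\|\nabla_t\|^2$ against any feasible $\omega$, where $\nabla_t$ is the gradient at the $t$-th iterate.*

**Lemma 11** (Vershynin, 2018, Theorem 8.3.23). *For a class of sets of VC dimension $v$, the expected uniform deviation between a distribution and the empirical distribution of $M$ independent samples from it is $O(\sqrt{v/M})$.*
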